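# The Memory Cost of Denoising Nearest Neighbor Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the memory needed for Nearest Neighbor Search (NNS) when $n$ points and a query from an unknown $k$-dimensional subspace of $\mathbb R^d$ are observed with $N(0,\sigma^2)$ noise in every coordinate. Kannan, Shin and Woodruff (2026) recover a $(1+\varepsilon)$-approximate nearest neighbor by projecting onto $k$ singular vectors. Their algorithm thus keeps $dk$ numbers in order to output one index. We determine, up to logarithmic factors, how far this can be reduced.

Let the nearest neighbor distance be at least $1$, and put $\eta=(\sigma^2+k\sigma^4)/\varepsilon^2$. Assume their noise condition $\eta\ll 1/\log n$, together with $\sigma\gg\sqrt\varepsilon/d^{1/4}$, $k\ge2$, $\varepsilon\le 1/10$ and $n\ge dk$. For well-conditioned data streamed in worst-case order, we prove:

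1. Every algorithm with $T$ passes and $S$ bits of memory has $TS=\Omega(dk\eta)$ (Theorem 1.1). At the largest admissible noise level this is $\Omega(dk/\log n)$, nearly the size of the whole singular basis.
2. With free random bits, $O(\log n)$ passes and $O(dk\eta\log^2n)$ bits suffice (Theorem 1.2).

The lower bound comes from two-party communication with unlimited interaction. Its main step is to reveal the sample covariance of the candidate points, which makes the two players' inputs independent without disclosing the subspace.

## 1 Introduction

High-dimensional data often consists of a low-dimensional signal plus noise, and one wants the nearest neighbor with respect to the signal. Abdullah et al. (2014) formalized this as a semi-random model. The points and the query are chosen arbitrarily in a hidden $k$-dimensional subspace of $\mathbb R^d$, and each is then perturbed by $N(0,\sigma^2I_d)$. When $\sigma$ is somewhat below $d^{-1/4}$, the perturbation does not change the nearest neighbor, so a linear scan finds it.

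Kannan, Shin and Woodruff (2026) went beyond this level. They showed that, when the $k$-th singular value of the data is large enough, the Singular Value Decomposition (SVD) recovers the nearest neighbor for $\sigma$ up to roughly $k^{-1/4}$. They also showed that no method tolerates more noise in general.

The larger tolerance has a cost. The linear scan remembers one index and one distance, whereas the SVD algorithm remembers a $d\times k$ basis. This basis is only an intermediate object, so it is not clear that it is needed. An algorithm with several passes could, for example, discard candidates adaptively and never describe the subspace at all.

We show that the cost is inherent, and we find how it depends on the noise. Define the *cost* of a streaming algorithm as its number of passes times its bits of memory, not counting the query or random bits. For constant $\varepsilon$, $n\ge dk$ and well-conditioned data, the optimal cost is as follows, ignoring logarithmic factors.

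- For $\sigma\ll d^{-1/4}$, the cost is $O(1)$, by the linear scan.
- For $d^{-1/4}\ll\sigma\le k^{-1/2}$, the cost is $\Theta(dk\sigma^2)$. This is at most the size of one data point.
- For $\max(d^{-1/4},k^{-1/2})\ll\sigma\ll k^{-1/4}$, the cost is $\Theta(dk^2\sigma^4)$. This is the size of $k^2\sigma^4$ directions of the subspace.
- As $\sigma$ approaches $k^{-1/4}$, the cost reaches $\Theta(dk)$. Here the memory of the SVD algorithm cannot be improved.

### 1.1 High-level Overview

Throughout, $k\ge2$, $0<\varepsilon\le1/10$, and $n$ is even and larger than an absolute constant. We write
$$\eta=\frac{\sigma^2+k\sigma^4}{\varepsilon^2}.$$
We work with *regular* instances, defined in Section 2.1. In these, the nearest neighbor distance is at least $1$, and each half of the data has its $k$ nonzero singular values in $[\sqrt n,2\sqrt n]$. On regular instances with nearest neighbor distance $1$, the noise condition of Kannan et al. (2026, Theorem 1.1) is $\eta=O(1/\ln n)$. Our main result is the following.

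**Theorem 1.1.** *There are absolute constants $K_0\ge1$ and $c_0,c\in(0,1)$ with the following property. Suppose $n\ge dk$ and*
$$d\sigma^4\ge K_0\varepsilon^2,\qquad \eta\le c_0/\ln n. \tag{1}$$
*If an algorithm with $T$ passes and $S$ bits of memory returns a $(1+\varepsilon)$-approximate nearest neighbor with probability at least $2/3$ on every regular instance, then*
$$TS\ \ge\ c\,dk\eta\ =\ c\left(\frac{dk\sigma^2}{\varepsilon^2}+\frac{dk^2\sigma^4}{\varepsilon^2}\right).$$
*This holds even if the second-nearest neighbor is promised to be more than a factor $1+\varepsilon$ farther than the nearest.*

To prove it, we split the stream between two players. Alice holds points that reveal the subspace. Bob holds $m$ candidates, one of which has slightly less energy in the subspace than the others. For the second term of the bound we take $m\asymp dk^2\sigma^4/\varepsilon^2$, which is just too few points for Bob to learn the subspace alone. We want to show that either Alice sends $\Omega(m)$ bits about the subspace, or Bob sends $\Omega(1)$ bits about a typical candidate.

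The usual direct-sum arguments do not apply, because all the candidates depend on the same subspace. Revealing the subspace would make them independent, but would also let Bob solve the problem. We reveal the *sample covariance* of Bob's points instead. It is a sufficient statistic, so the two inputs become independent. Bob's remaining randomness is a uniform rotation, whose columns satisfy a Brascamp–Lieb inequality. Alice's remaining randomness satisfies a log-Sobolev inequality. These two inequalities limit what each player can convey.

The matching algorithm keeps only part of the SVD. A random $r$-dimensional part of the subspace sees a gap of about $\varepsilon r/k$ in squared distance, against noise fluctuations of about $\sigma^2\sqrt r$. So $r\approx k^2\sigma^4/\varepsilon^2$ directions should suffice. When $\sigma$ is small, we also shorten each direction by a random projection.

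Below, $A^{(1)}$ and $A^{(2)}$ have the first and last $n/2$ noisy points as columns, and $P_U$ is the orthogonal projection onto $U$. Scoring each half with a subspace learned from the other half follows Kannan et al. (2026).

> **Algorithm 1: low-memory $(1+\varepsilon)$-approximate NNS**
>
> **Require:** noisy points $\tilde p_1,\dots,\tilde p_n$, noisy query $\tilde q$, and integers $D\le d$, $r\le k$ (set in Section 2.2).
>
> 1. Let $\Phi$ be $\sqrt{d/D}$ times a uniformly random $D\times d$ matrix with orthonormal rows. Let $G$ be a $D\times r$ standard Gaussian matrix.
> 2. For $h=1,2$, let $U^{(h)}$ be the span of the top $k$ left singular vectors of $\Phi A^{(h)}$. Without storing $U^{(h)}$, compute the column span $W^{(h)}$ of $P_{U^{(h)}}G$ (Lemma 2.4).
> 3. Give each index $j$ in half $h$ the score $\frac kr\|P_{W^{(3-h)}}\Phi(\tilde p_j-\tilde q)\|^2$.
> 4. Return the index with the least score.

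**Theorem 1.2.** *Suppose $n\ge d$, $d\sigma^2\ge1$ and $\eta\le c_0/\ln n$. Algorithm 1 can be run with $O(\log n)$ passes and $O(dk\eta\log^2n)$ bits of memory, not counting random bits. On every regular instance it returns a $(1+\varepsilon)$-approximate nearest neighbor with probability at least $1-1/n$.*

**Remark 1.3 (Comparing the bounds).** Condition (1) gives $\sigma^2\le\varepsilon^2/\ln n$, and it implies
$$k<d,\qquad d\varepsilon^2\ge d\sigma^2\ge K_0\ln n. \tag{2}$$
So Theorem 1.2 applies whenever Theorem 1.1 does, and the two costs differ by a factor $O(\log^3n)$.

**Organization:** Section 2 defines the model, analyzes the algorithm and discusses related work. Section 3 proves the lower bound. The appendix contains the postponed proofs.

## 2 Algorithmic Results

### 2.1 The Model and Problem

The latent points $p_1,\dots,p_n$ and the latent query $q$ lie in an unknown $k$-dimensional subspace $V\subseteq\mathbb R^d$. We observe $\tilde p_1,\dots,\tilde p_n,\tilde q$, obtained by adding independent $N(0,\sigma^2I_d)$ vectors. An index $j$ is a correct answer if $\|p_j-q\|\le(1+\varepsilon)\min_i\|p_i-q\|$.

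Let $B^{(1)}$ and $B^{(2)}$ have the first and last $n/2$ latent points as columns, and let $s_i(\cdot)$ denote the $i$-th singular value. An instance is *regular* if
$$\min_j\|p_j-q\|\ge1,\qquad \|q\|\le2\sqrt n,\qquad \sqrt n\le s_k(B^{(h)})\le s_1(B^{(h)})\le2\sqrt n\quad(h=1,2).$$
This is a concrete form of the well-conditioned case discussed by Kannan et al. (2026, Section 2.3). Restricting to it only strengthens the lower bound.

A streaming algorithm reads $\tilde p_1,\dots,\tilde p_n$ in this order in each of $T$ passes. The noise is the same in every pass. Between points, the algorithm retains $S$ bits. At all times it has free access to the parameters, the current position, the query $\tilde q$ and an unlimited random string. Its updates are arbitrary measurable functions. Its output is determined by the final state and the free information.

### 2.2 Analysis

Let $L=\ln n$, let $K$ be a sufficiently large absolute constant, and take $c_0\le1/(2K^2)$. Put
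$$r_0=\min\{k,\lceil KL/\varepsilon^2\rceil\},\qquad t=2K^2k\eta L\le k.$$
If $t\ge r_0$, set $D=d$ and $r=\lceil t\rceil$. Otherwise set $D=\lceil dt/r_0\rceil$ and $r=r_0$. Given $\Phi$, the projected noise has independent entries of variance $\tau^2=\sigma^2d/D$.

We use four lemmas, which are proved in the appendix. Lemmas 2.1, 2.2 and 2.4 assume the hypotheses of Theorem 1.2.

**Lemma 2.1.** *The parameters satisfy:*

*(a) $Dr\le2dt$.*

*(b) Either $r=k$ or $r\ge KL/\varepsilon^2$. Either $D=d$ or $D\ge K\max(k,L/\varepsilon^2)$.*

*(c) $k(\tau^2+k\tau^4)L\le\varepsilon^2r/K^2$.*

**Lemma 2.2.** *With probability at least $1-n^{-2}$, the following hold for $h=1,2$.*

*(i) $\|P_{U^{(h)}}\Phi(p_j-q)\|^2\in(1\pm\varepsilon/40)\|p_j-q\|^2$ for all $j$.*

*(ii) The matrix $M^{(h)}=\frac1{9n}(\Phi A^{(h)})(\Phi A^{(h)})^T$ has $k$ eigenvalues in $[1/20,1]$ and all others in $[0,1/1000]$.*

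**Lemma 2.3.** *Fix a subspace $W$ of dimension $r$ and a vector $y$, and let $\xi\sim N(0,2\tau^2I)$. With probability at least $1-n^{-4}$,*
$$\Big|\,\|P_W(y+\xi)\|^2-2r\tau^2-\|P_Wy\|^2\Big|=O\big(\tau\|P_Wy\|\sqrt L+\tau^2\sqrt{rL}+\tau^2L\big).$$

**Lemma 2.4.** *Suppose Lemma 2.2(ii) holds. In $O(L)$ passes and $O(DrL)$ bits, one can compute a $D\times r$ matrix such that the projection onto its column span is within $n^{-20}$ of $P_{W^{(h)}}$ in spectral norm, except with probability $2n^{-2}$.*

We also use the Johnson–Lindenstrauss (JL) bound in the form of Dasgupta and Gupta (2003). If $W$ is a uniformly random $r$-dimensional subspace of $\mathbb R^N$, $y$ is fixed and $0<\delta<1$, then $\frac Nr\|P_Wy\|^2\in(1\pm\delta)\|y\|^2$ except with probability $2e^{-\Omega(r\delta^2)}$.

*Proof of Theorem 1.2.* Take $j$ in the first half; the other case is symmetric. Write $y=\Phi(p_j-q)$, $U=U^{(2)}$ and $W=W^{(2)}$.

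Given $\Phi$ and $U$, the space $W$ is a uniformly random $r$-dimensional subspace of $U$. On the event of Lemma 2.2, the JL bound and Lemma 2.1(b) give
$$\tfrac kr\|P_Wy\|^2\in(1\pm\varepsilon/20)\|p_j-q\|^2$$
except with probability $n^{-4}$.

Given $\Phi$, the noise in $\Phi(\tilde p_j-\tilde q)$ is independent of $W$. By Lemma 2.3, the score of $j$ minus $2k\tau^2$ differs from $\frac kr\|P_Wy\|^2$ by
$$O\left(\|p_j-q\|\sqrt{\frac{k\tau^2L}r}+\sqrt{\frac{k^2\tau^4L}r}+\frac{k\tau^2L}r\right)=O(\varepsilon/K)\,\|p_j-q\|^2.$$
The last step uses Lemma 2.1(c) and $\|p_j-q\|\ge1$.

Except with exponentially small probability, $\|\Phi(\tilde p_j-\tilde q)\|^2\le n^3$ for all $j$. So using the approximate projection of Lemma 2.4, and rounding scores to $O(L)$ bits, changes each score by at most $n^{-2}$. This is negligible, since $\varepsilon\ge\sigma\ge n^{-1/2}$.

By a union bound, with probability at least $1-1/n$ every computed score lies in $2k\tau^2+(1\pm\varepsilon/10)\|p_j-q\|^2$. The index of least score is then a correct answer. The memory is $O(DrL)=O(dk\eta L^2)$ by Lemma 2.1(a). ∎

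### 2.3 Discussion

**The jump near $d^{-1/4}$.** The first condition in (1) cannot be dropped. Suppose $(\sigma^2+d\sigma^4)\ln n\le c_0\varepsilon^2$. Then Lemma 2.3 with $W=\mathbb R^d$ and $\tau=\sigma$ shows that the nearest noisy point is a correct answer, as in Abdullah et al. (2014, Lemma 2.3). One pass and $O(\log(n/\varepsilon))$ bits find it. As soon as (1) holds, the cost is $\Omega(k\sqrt d/\varepsilon+k^2)$.

**Random projections.** Kannan et al. (2026) argue that the SVD is preferable to random projection once $\sigma\gg d^{-1/2}$. Our results show that for $d^{-1/4}\ll\sigma\ll k^{-1/2}$, a random projection *followed by* the SVD has optimal cost up to logarithms.

**Comparison to prior work.** We know of no earlier memory lower bound for this denoising problem. The closest results are of three kinds.

- Bounds of order $dk$ are known when the algorithm must output a rank-$k$ subspace (Ghashami et al., 2016; Boutsidis et al., 2016). Our output has only $\log n$ bits.
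- Sharan et al. (2018) prove an $\Omega(d)$ bound, for a constant number of passes, for estimating the distances of all rows to the principal subspace. They also combine random projection with the SVD, with guarantees on average over the rows.
- Dudeja and Hsu (2022) and Garg et al. (2026) prove multi-pass bounds for finding planted structure. These constrain the product of memory and sample size, whereas Theorem 1.1 does not weaken as $n$ grows.

The communication problem of Section 3.1 is a noisy, many-vector relative of the vector-in-subspace problem (Klartag and Regev, 2011). We do not use bounds for that problem.

**What remains open.** We do not close the $\log^3n$ gap. The lower bound uses worst-case order and $n\ge dk$, and we do not treat random order or shorter streams. The upper bound uses the bounded condition number.

## 3 Lower Bounds

We reduce from two *needle problems*. A needle problem consists of laws $\mu_0,\mu_1,\dots,\mu_m$ on pairs of inputs for Alice and Bob. Under $\mu_j$ with $j\ge1$, the $j$-th of Bob's $m$ vectors is exceptional. Under $\mu_0$, none is.

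For a deterministic protocol with transcript $\Pi$, let $\mu_j^\Pi$ be the law of $\Pi$ under $\mu_j$, and define
$$\operatorname{adv}(\Pi)=\frac1m\sum_{j=1}^m d_{TV}(\mu_0^\Pi,\mu_j^\Pi).$$
A $b$-bit protocol has at most $2^b$ transcripts and may use any number of rounds. Information is measured in nats and under $\mu_0$. Measuring it on inputs without a needle follows the disjointness bound of Bar-Yossef et al. (2004).

Call a list $p_1,\dots,p_m\in V$ *good for $J$* if $1\le\|p_J\|\le1.2$ and $(1+\varepsilon)\|p_J\|<\|p_j\|\le2$ for all $j\ne J$.

**Lemma 3.1.** *Assume the hypotheses of Theorem 1.1, and let $2\le m\le n/4$. Suppose that, using shared randomness and no communication, Alice can turn her input into a $k$-dimensional subspace and Bob can turn his into $m$ vectors. Suppose that under each $\mu_J$, $J\ge1$, the result is within total variation distance $0.01$ of*
$$\big(V,\ p_1+\sigma g_1,\dots,p_m+\sigma g_m\big).$$
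*Here $p_1,\dots,p_m\in V$ is a random list that is good for $J$ with probability at least $0.99$, and the $g_j$ are standard Gaussian vectors independent of each other, of $V$ and of the list. Then some deterministic $2TS$-bit protocol has $\operatorname{adv}(\Pi)\ge0.15$.*

*Proof.* Set $q=0$, and let Bob's vectors be the first $m$ points of the stream. Alice chooses an orthonormal basis $v_1,\dots,v_k$ of $V$. She places $\sqrt n\,v_1,\dots,\sqrt n\,v_k$ in the last $k$ positions of each half and $2v_1$ in all remaining positions, and she adds noise. This fits because $k\le n/d\le n/4$.

If the list is good for $J$, then $B^{(h)}B^{(h)T}$ equals $nP_V$ plus a positive semidefinite matrix of trace at most $2n$. So the instance is regular, and $J$ is its only correct answer.

The players run the streaming algorithm, handing over its state twice per pass. For each $J$, they output $J$ under $\mu_J$ with probability at least $0.99\cdot\frac23-0.01=0.65$. Fix all auxiliary randomness so that this remains true on average over $J$. The output is now a function of $\Pi$, so
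$$0.65\le\frac1m\sum_J\mu_0[\text{output}=J]+\operatorname{adv}(\Pi)\le\frac12+\operatorname{adv}(\Pi).\qquad∎$$

### 3.1 The term $dk^2\sigma^4/\varepsilon^2$

The *spiked needle problem* has parameters $(d,k,m,\theta)$. Alice holds a uniformly random $d\times k$ matrix $Q$ with orthonormal columns. Bob holds $X=(x_1,\dots,x_m)$. Under $\mu_0$, given $Q$, the $x_i$ are independent $N(0,I+\theta QQ^T)$ vectors. Under $\mu_j$, the vector $x_j$ is $N(0,I)$ instead.

**Lemma 3.2.** *Let $d\ge4$, $1\le k<d$ and $400d\le m\le10^{-6}d/\theta^2$. Every $b$-bit protocol for the spiked needle problem satisfies*
$$\operatorname{adv}(\Pi)\le2\sqrt{\frac bm}+\frac{33\,\theta k}{\sqrt d}+\frac{4d}m+2e^{-d/2}.$$

We first describe the conditioning. Put $\beta=\theta/(1+\theta)$ and
$$\ell_Q(x)=(1+\theta)^{k/2}\exp\big(-\tfrac\beta2\|Q^Tx\|^2\big).$$
This is the density of $N(0,I)$ with respect to $N(0,I+\theta QQ^T)$. Hence $d\mu_j/d\mu_0=\ell_Q(x_j)$.

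Let $\Gamma=XX^T/m$. With respect to a uniform $Q$ and an independent standard Gaussian $X$, the law $\mu_0$ has density proportional to $\exp(\frac{\beta m}2\operatorname{tr}Q^T\Gamma Q)$. This depends on $X$ only through $\Gamma$. Therefore, **under $\mu_0$ and given $\Gamma$, the inputs $Q$ and $X$ are independent**. Their conditional laws are as follows.

- $Q$ has the law $\pi_\Gamma$ whose density is proportional to $\exp\big(\frac{\beta m}2\operatorname{tr}Q^T(\Gamma-I)Q\big)$.
- $X$ equals $\sqrt m\,\Gamma^{1/2}$ times the first $d$ rows of a uniformly random $O\in SO(m)$.

For Bob's side we use two known facts.

**Lemma 3.3** (Barthe et al., 2011, Proposition 11, applied to singletons). *For uniform $O\in SO(m)$ and nonnegative functions $f_j$ on the unit sphere,*
$$\mathbb E\prod_{j=1}^m f_j(Oe_j)\le\prod_{j=1}^m\big(\mathbb Ef_j(Oe_j)^2\big)^{1/2}.$$

**Lemma 3.4** (Diaconis and Freedman, 1987). *Let $d\le m-4$. The first $d$ coordinates of a uniform point on the sphere of radius $\sqrt m$ in $\mathbb R^m$ are within total variation distance $2(d+3)/(m-d-3)$ of $N(0,I_d)$.*

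For Alice's side, we show that a short description of $Q$ does not help to test a fresh point. Write $\Delta_Q=Q^T\Gamma Q/(1+\theta)-I_k$. The next lemma is proved in the appendix.

**Lemma 3.5.** *Take the parameters of Lemma 3.2, and fix $\Gamma$ with $\|\Gamma-I\|\le11\sqrt{d/m}$. Let $w$ be $\pi_\Gamma$ conditioned on a set of measure $\alpha>0$, and let $\Lambda(x)=\int\ell_Q(x)\,w(dQ)$. Then*
$$\mathbb E_{x\sim N(0,\Gamma)}(1-\Lambda(x))_+\le32\,\theta\sqrt{\frac{\ln(1/\alpha)+k^2}d}+\frac\theta2\int|\operatorname{tr}\Delta_Q|\,w(dQ).$$

*Proof of Lemma 3.2.* All expectations are under $\mu_0$.

*Step 1: the likelihood ratio.* The inputs that produce a given transcript form a rectangle $\mathcal A_\Pi\times\mathcal B_\Pi$. So the law of $Q$ given $(X,\Pi)$ is $\pi_\Gamma$ conditioned on $\mathcal A_\Pi$. Call this law $w$. It depends only on $(\Gamma,\Pi)$, and so does the function $\Lambda=\int\ell_Q\,w(dQ)$.

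The likelihood ratio of $(X,\Pi)$ under $\mu_j$ against $\mu_0$ is $\mathbb E[\ell_Q(x_j)\mid X,\Pi]=\Lambda(x_j)$. Hence
$$d_{TV}(\mu_0^\Pi,\mu_j^\Pi)\le\mathbb E(1-\Lambda(x_j))_+. \tag{3}$$

*Step 2: replacing $x_j$ by a fresh point.* Let $\nu$ be a law on $SO(m)$ with a bounded density, and let $\phi_j$ be the density of its $j$-th column. The variational formula for relative entropy, and Lemma 3.3 with $f_j=\sqrt{\phi_j}$, give
$$\frac12\sum_j\mathbb E_\nu\ln\phi_j(Oe_j)\le D_{KL}(\nu\,\|\,\mathrm{unif})+\ln\mathbb E_{\rm unif}\prod_j\sqrt{\phi_j(Oe_j)}\le D_{KL}(\nu\,\|\,\mathrm{unif}).$$
Apply this to the law of $O$ given $(\Gamma,\Pi)$ and average. Since $x_j$ is a function of $\Gamma$ and $Oe_j$, we obtain
$$\sum_jI(\Pi;x_j\mid\Gamma)\le2I(\Pi;O\mid\Gamma)\le2b.$$

By Pinsker's and Jensen's inequalities, the expected total variation distance between the laws of $x_j$ given $(\Gamma,\Pi)$ and given $\Gamma$ is at most $\sqrt{b/m}$ on average over $j$. By Lemma 3.4, the law of $x_j$ given $\Gamma$ is within $4d/m$ of $N(0,\Gamma)$. The function $(1-\Lambda)_+$ takes values in $[0,1]$ and is determined by $(\Gamma,\Pi)$. So (3) gives
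$$\operatorname{adv}(\Pi)\le\sqrt{\frac bm}+\frac{4d}m+\mathbb E_{\Gamma,\Pi}\,\mathbb E_{x\sim N(0,\Gamma)}(1-\Lambda(x))_+. \tag{4}$$

*Step 3: averaging Lemma 3.5.* Put $\delta=\sqrt{d/m}$, so that $\theta\le\delta\le1/20$. The matrix $(I+\theta QQ^T)^{-1/2}X$ is standard Gaussian. Except with probability $2e^{-d/2}$, its singular values lie in $\sqrt m\pm2\sqrt d$ (Davidson and Szarek, 2001). In that case
$$\|\Gamma-I\|\le\theta+(1+\theta)(4\delta+4\delta^2)\le11\delta,$$
and Lemma 3.5 applies with $\alpha=\pi_\Gamma(\mathcal A_\Pi)$.

The conditional probability of a transcript given $\Gamma$ is at most its value of $\alpha$. Thus $\mathbb E\ln(1/\alpha)\le H(\Pi\mid\Gamma)\le b$.

Also, $w$ is the law of $Q$ given $(\Gamma,\Pi)$, and $\operatorname{tr}\Delta_Q$ is distributed as $\chi^2_{km}/m-k$ under $\mu_0$. Thus $\mathbb E\int|\operatorname{tr}\Delta_Q|\,w(dQ)\le\sqrt{2k/m}$.

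By Jensen's inequality, the last term of (4) is at most
$$2e^{-d/2}+32\theta\sqrt{b/d}+32\theta k/\sqrt d+\theta k/\sqrt d.$$
Finally, $32\theta\sqrt{b/d}\le\sqrt{b/m}$ because $m\le10^{-6}d/\theta^2$. ∎

*Proof of Theorem 1.1 when $k\sigma^2\ge10^5$.* Use the spiked needle problem with parameters
$$d'=d-1,\qquad k'=k-1,\qquad \theta=\frac{6\varepsilon}{k'\sigma^2},\qquad m=\lfloor10^{-6}d'/\theta^2\rfloor.$$
Since $\theta\le1.2\cdot10^{-5}$, we have $m\ge400d'$. Moreover $m=\Theta(dk^2\sigma^4/\varepsilon^2)=\Theta(dk\eta)$, and $m\le10^{-6}dk\eta\le n/4$.

View $\mathbb R^{d'}$ as the first $d-1$ coordinates of $\mathbb R^d$. Alice takes $V$ to be the span of $e_d$ and the columns of $Q$. Bob forms the vectors $(\sigma x_j,\,1+\sigma\gamma_j)$, with independent $\gamma_j\sim N(0,1)$. Under $\mu_J$, these are distributed exactly as noisy copies of
$$p_J=e_d,\qquad p_j=e_d+\sigma\sqrt\theta\,Qz_j\quad(j\ne J),$$
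where the $z_j\sim N(0,I_{k'})$ are independent.

For $j\ne J$ we have $\|p_j\|^2=1+6\varepsilon\|z_j\|^2/k'$. This lies in $(1+3\varepsilon,1+12\varepsilon)$ except with probability $2e^{-k'/16}$ (Laurent and Massart, 2000). Since $k\ge10^5/\sigma^2\ge10^5\ln n$, the list is good for $J$ with probability at least $0.99$.

By (1), $\theta k'/\sqrt{d'}=6\varepsilon/(\sigma^2\sqrt{d'})\le9/\sqrt{K_0}$. Lemmas 3.1 and 3.2 now give
$$0.15\le2\sqrt{2TS/m}+297/\sqrt{K_0}+0.01+2e^{-d'/2}.$$
By (2), $d\ge K_0$. So for large $K_0$ we get $TS\ge m/800=\Omega(dk\eta)$. ∎

### 3.2 The term $dk\sigma^2/\varepsilon^2$

For smaller noise, we give each of $k$ candidates its own direction. In the *correlated needle problem*, $m=k$. Alice holds $Y=(Y_1,\dots,Y_k)$ and Bob holds $X=(X_1,\dots,X_k)$. Each of these vectors is standard Gaussian in $\mathbb R^d$, and the $k$ pairs $(X_i,Y_i)$ are independent.

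Under $\mu_0$, every pair is *$\rho$-correlated*, meaning jointly Gaussian with $\mathbb EX_iY_i^T=\rho I$. Under $\mu_j$, the vectors $X_j$ and $Y_j$ are independent instead.

**Lemma 3.6** (Hadar et al., 2019, Theorem 5 and inequality (19)). *Let $(X_1,Y_1)$ be a $\rho$-correlated pair. The transcript $\Pi$ of any interactive protocol on this pair, with private randomness allowed, satisfies*
$$I(X_1;Y_1)-I(X_1;Y_1\mid\Pi)\le\rho^2I(\Pi;X_1,Y_1).$$

A direct-sum argument, given in the appendix, yields the following.

**Lemma 3.7.** *For $0\le\rho\le1/2$, every $b$-bit protocol for the correlated needle problem has $\operatorname{adv}(\Pi)\le\rho\sqrt{b/k}$.*

*Proof of Theorem 1.1 when $k\sigma^2<10^5$.* Here $\eta=O(\sigma^2/\varepsilon^2)$. Put $a_0=1+3\varepsilon$ and $a_1=1+\varepsilon$. For independent $y_1,\dots,y_k\sim N(0,I_d)$, let $V$ be their span, and let
$$p_J=a_1y_J/\sqrt d,\qquad p_j=a_0y_j/\sqrt d\quad(j\ne J).$$
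By (2), with probability at least $0.99$ we have $\|y_j\|/\sqrt d\in1\pm\varepsilon/10$ for all $j$. The list is then good for $J$, because $a_0(1-\varepsilon/10)>(1+\varepsilon)a_1(1+\varepsilon/10)$ when $\varepsilon\le1/10$.

The players generate this instance with the correlation shift of Hadar et al. (2019). Put
$$v^2=\sigma^2+\frac{a_0^2}d,\qquad \rho_i=\frac{a_i}{v\sqrt d}\ \ (i=0,1),\qquad \rho=\frac{\rho_0-\rho_1}{1-\rho_1}.$$
By (2), $\rho_1\le1/2$ and $\rho\le4\varepsilon/(\sigma\sqrt d)\le1/2$. Using shared independent standard Gaussian vectors $Z_j$, Alice and Bob respectively form
$$y_j=\sqrt{\rho_1}\,Z_j+\sqrt{1-\rho_1}\,Y_j,\qquad \tilde p_j=v\big(\sqrt{\rho_1}\,Z_j+\sqrt{1-\rho_1}\,X_j\big).$$

Comparing covariances shows that, under $\mu_J$, the vectors $\tilde p_j-p_j$ are spherical Gaussians that are independent of each other and of $y_1,\dots,y_k$. For $j\ne J$, the variance per coordinate is $\sigma^2$. For $j=J$, it is $\sigma^2(1+u)$, where
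$$u=\frac{a_0^2-a_1^2}{d\sigma^2}\le\frac{5\varepsilon}{d\sigma^2}.$$
The relative entropy to the intended law is therefore $\frac d2(u-\ln(1+u))\le du^2/4$. By Pinsker's inequality and (1), the total variation distance is at most $2\varepsilon/(\sigma^2\sqrt d)\le2/\sqrt{K_0}\le0.01$.

Lemmas 3.1 and 3.7 give $0.15\le\rho\sqrt{2TS/k}$. Hence $TS=\Omega(k/\rho^2)=\Omega(dk\sigma^2/\varepsilon^2)=\Omega(dk\eta)$. This completes the proof of Theorem 1.1. ∎

## References

- A. Abdullah, A. Andoni, R. Kannan, R. Krauthgamer. Spectral approaches to nearest neighbor search. arXiv:1408.0751, 2014.
- G. Anderson, A. Guionnet, O. Zeitouni. *An Introduction to Random Matrices.* Cambridge University Press, 2010.
- D. Bakry, M. Émery. Diffusions hypercontractives. *Séminaire de Probabilités XIX*, 1985.
- B. Barak, M. Braverman, X. Chen, A. Rao. How to compress interactive communication. STOC, 2010.
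- F. Barthe, D. Cordero-Erausquin, M. Ledoux, B. Maurey. Correlation and Brascamp–Lieb inequalities for Markov semigroups. *IMRN*, 2011. Numbering as in arXiv:0907.2858.
- Z. Bar-Yossef, T. S. Jayram, R. Kumar, D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.
- C. Boutsidis, D. Woodruff, P. Zhong. Optimal principal component analysis in distributed and streaming models. STOC, 2016.
- S. Dasgupta, A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms*, 2003.
- K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.
- P. Diaconis, D. Freedman. A dozen de Finetti-style results in search of a theory. *Ann. Inst. H. Poincaré*, 1987.
- R. Dudeja, D. Hsu. Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. arXiv:2204.07526, 2022.
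- R. Frostig, C. Musco, C. Musco, A. Sidford. Principal component projection without principal component analysis. ICML, 2016.
- S. Garg, J. Hastings, C. Pabbaraju, V. Sharan. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770, 2026.
- M. Ghashami, E. Liberty, J. Phillips, D. Woodruff. Frequent directions: simple and deterministic matrix sketching. *SIAM J. Comput.*, 2016.
- U. Hadar, J. Liu, Y. Polyanskiy, O. Shayevitz. Communication complexity of estimating correlations. STOC, 2019. Numbering as in arXiv:1901.09100.
- R. Kannan, K. Shin, D. Woodruff. SVD provably denoises nearest neighbor data. arXiv:2604.03831, 2026.
- B. Klartag, O. Regev. Quantum one-way communication can be exponentially stronger than classical communication. STOC, 2011.
- B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 2000.
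- V. Sharan, P. Gopalan, U. Wieder. Efficient anomaly detection via matrix sketching. arXiv:1804.03065, 2018.
- P.-Å. Wedin. Perturbation bounds in connection with singular value decomposition. *BIT*, 1972.

## A Supplementary Material: Postponed Proofs

### A.1 Proof of Lemma 2.1

Suppose first that $t\ge r_0$. Then $D=d$, $\tau=\sigma$ and $r_0\le r\le\min(k,2t)$, which gives (a) and (b). The left side of (c) equals $\varepsilon^2t/(2K^2)$, and $t\le r$.

Now suppose $t<r_0$, so that $r=r_0\le\min(k,2KL/\varepsilon^2)$. We have $t\ge2K^2k\sigma^2L/\varepsilon^2$. Since $d\sigma^2\ge1$,
$$\frac{dt}r\ge\frac{2K^2kL}{\varepsilon^2r}\ge K\max(k,L/\varepsilon^2).$$
This gives (b). It also gives $D\le2dt/r$, which is (a).

Finally, $\tau^2\le\sigma^2r/t\le\varepsilon^2r/(2K^2kL)$. In particular $k\tau^2\le1$. So the left side of (c) is at most $2k\tau^2L\le\varepsilon^2r/K^2$. ∎

### A.2 Proof of Lemma 2.2

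Apply the JL bound to the $n$ vectors $p_j-q$, and to a net of size $e^{O(k)}$ in the unit sphere of $V$. By Lemma 2.1(b), except with probability $n^{-3}$,
$$\|\Phi(p_j-q)\|^2\in(1\pm\varepsilon/100)\|p_j-q\|^2\ \text{ for all }j,\qquad \tfrac12\|v\|^2\le\|\Phi v\|^2\le2\|v\|^2\ \text{ for all }v\in V.$$
So $\Phi B^{(h)}$ has rank $k$, and its nonzero singular values lie in $[\sqrt{n/2},\sqrt{8n}]$.

Lemma 2.1(c) and $r\le k$ give $\tau\le\varepsilon/K$. Since $D\le n$, the noise matrix $E=\Phi(A^{(h)}-B^{(h)})$ satisfies $\|E\|\le3\tau\sqrt n\le3\varepsilon\sqrt n/K$ except with probability $e^{-n/2}$. Weyl's inequality then gives (ii).

Wedin's theorem (1972), in the form of Kannan et al. (2026, Lemma 2.2), gives
$$\|P_{U^{(h)}}-P_{\Phi V}\|\le\frac{2\|E\|}{s_k(\Phi B^{(h)})}\le\frac{9\varepsilon}K.$$
Hence $(1-\varepsilon/100)\|y\|^2\le\|P_{U^{(h)}}y\|^2\le\|y\|^2$ for all $y\in\Phi V$, which gives (i). ∎

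### A.3 Proof of Lemma 2.3

The quantity inside the absolute value is $2\langle P_Wy,\xi\rangle+(\|P_W\xi\|^2-2r\tau^2)$. The first term is Gaussian with variance $8\tau^2\|P_Wy\|^2$. The second is distributed as $2\tau^2(\chi_r^2-r)$. Apply the Gaussian tail bound and the bound $\Pr[|\chi^2_r-r|>2\sqrt{rx}+2x]\le2e^{-x}$ of Laurent and Massart (2000), with $x=5L$. ∎

### A.4 Proof of Lemma 2.4

We drop the index $h$. We approximate the spectral projection by a polynomial, a standard device (see Frostig et al., 2016). Let $N=\lceil3\cdot10^4L\rceil$ and
$$f(x)=\sum_{i\ge N/40}\binom Nix^i(1-x)^{N-i}=\sum_{i=0}^Nf_ix^i.$$
The coefficients satisfy $\sum_i|f_i|\le3^N$. Every eigenvalue of $M$ is at distance at least $0.024$ from $1/40$. So Hoeffding's inequality gives $\|f(M)-P_U\|\le e^{-N/1000}\le n^{-30}$. Also, $\|G\|\le n$ except with exponentially small probability.

Evaluate $f(M)G$ by Horner's rule, $Z\leftarrow MZ+f_iG$. Each step takes one pass and two $D\times r$ arrays, because
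$$MZ=\frac1{9n}\sum_j(\Phi\tilde p_j)(\Phi\tilde p_j)^TZ,$$
where the sum is over the relevant half. Every partial sum of $M$ has norm at most $1$. So all entries stay below $3^{N+1}n=n^{O(1)}$.

Round the entries to multiples of $n^{-30}$ after each point, so that each takes $O(L)$ bits. If an entry overflows, which happens only on a failure event, the algorithm stops. Each rounding has norm at most $n^{-29}$, and later steps do not amplify it because $\|M\|\le1$. The result $\hat Z$ therefore satisfies $\|\hat Z-P_UG\|\le n^{-26}$.

In an orthonormal basis of $U$, the matrix $P_UG$ is a $k\times r$ standard Gaussian matrix with $r\le k$. Each column is at distance at least $n^{-3}$ from the span of the others, except with probability $n^{-3}$. Hence $s_r(P_UG)\ge n^{-3}/\sqrt r\ge n^{-4}$ except with probability $n^{-2}$. By Wedin's theorem, the projections onto the column spans of $\hat Z$ and $P_UG$ differ by at most $2n^{-22}$. ∎

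### A.5 Proof of Lemma 3.5

The hypotheses give $\|\Gamma\|\le2$ and $\theta\le10^{-3}$.

*Step 1: $\pi_\Gamma$ is concentrated.* Regard $Q$ as the first $k$ columns of $R\in SO(d)$, and let $P$ be the projection onto the first $k$ coordinates. Then $\pi_\Gamma$ is the image of the law on $SO(d)$ with density proportional to $e^{\Psi}$, where
$$\Psi(R)=\tfrac{\beta m}2\operatorname{tr}(PN_R),\qquad N_R=R^T(\Gamma-I)R.$$
In the Frobenius metric, the unit-speed geodesics are $s\mapsto Re^{sZ}$ with $Z$ skew-symmetric and $\|Z\|_F=1$. The second derivative of $\Psi$ along such a geodesic at $s=0$ is
$$\tfrac{\beta m}2\operatorname{tr}\big(P(Z^2N_R-2ZN_RZ+N_RZ^2)\big).$$
Its absolute value is at most $2\theta m\|\Gamma-I\|\le22\,\theta\sqrt{md}\le d/16$. This is where we use that Bob has few points.

The Ricci curvature of $SO(d)$ in this metric is $(d-2)/4\ge d/8$ (Anderson et al., 2010, Appendix F). So $\mathrm{Ric}-\mathrm{Hess}\,\Psi\succeq d/16$, and the same bound holds on the product of two copies. The criterion of Bakry and Émery (1985) gives a log-Sobolev inequality (see Anderson et al., 2010, Section 4.4). It implies that every $\lambda$-Lipschitz function $F$ satisfies, under $\pi_\Gamma$ or $\pi_\Gamma\otimes\pi_\Gamma$,
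$$\operatorname{Var}F\le\frac{16\lambda^2}d,\qquad \Pr[|F-\mathbb EF|\ge s]\le2e^{-ds^2/(32\lambda^2)}. \tag{5}$$

*Step 2: two independent draws have small overlap.* Let $Q,Q'\sim\pi_\Gamma$ be independent, and put $F=\|Q^T\Gamma Q'\|_F$.

For fixed $Q'$, each entry of $Q^T\Gamma Q'$ is a $2$-Lipschitz function of $Q$. It has mean zero, because $\pi_\Gamma$ is invariant under $Q\mapsto-Q$. So (5) gives $\mathbb EF^2\le64k^2/d$.

The function $F$ is $2\sqrt2$-Lipschitz in $(Q,Q')$. Integrating the tail bound in (5) gives $\mathbb E\exp(d(F-\mathbb EF)^2/512)\le3$. Since $F^2\le2(\mathbb EF)^2+2(F-\mathbb EF)^2$,
$$\mathbb E_{\pi_\Gamma\otimes\pi_\Gamma}\,e^{dF^2/1024}\le3e^{k^2/8}\le e^{2k^2}.$$
The density of $w\otimes w$ with respect to $\pi_\Gamma\otimes\pi_\Gamma$ is at most $\alpha^{-2}$. As $1024\theta^2/d\le1$, Jensen's inequality gives
$$\mathbb E_{w\otimes w}\,e^{\theta^2F^2}\le\big(\alpha^{-2}e^{2k^2}\big)^{1024\theta^2/d}. \tag{6}$$

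*Step 3: Gaussian moments.* Let $x\sim N(0,\Gamma)$, and put $C_Q=I+\beta Q^T\Gamma Q$. Then $C_Q\succeq I$ and $C_Q=(1+\theta)(I+\beta\Delta_Q)$. A Gaussian integral gives
$$a(Q):=\mathbb E_x\ell_Q(x)=(1+\theta)^{k/2}(\det C_Q)^{-1/2}=\det(I+\beta\Delta_Q)^{-1/2}\ge e^{-\frac\beta2\operatorname{tr}\Delta_Q}\ge1-\tfrac\theta2|\operatorname{tr}\Delta_Q|. \tag{7}$$
In the same way,
$$\mathbb E_x\ell_Q(x)\ell_{Q'}(x)=(1+\theta)^k\det\begin{pmatrix}C_Q&\beta Q^T\Gamma Q'\\ \beta Q'^T\Gamma Q&C_{Q'}\end{pmatrix}^{-1/2}=a(Q)\,a(Q')\det(I-EE^T)^{-1/2},$$
where $E=\beta\,C_Q^{-1/2}Q^T\Gamma Q'\,C_{Q'}^{-1/2}$. We have $\|E\|\le2\theta\le1/2$ and $\|E\|_F\le\theta F$. So the normalized functions $\hat\ell_Q=\ell_Q/a(Q)$ satisfy
$$\mathbb E_x\hat\ell_Q(x)\hat\ell_{Q'}(x)=\det(I-EE^T)^{-1/2}\le e^{\|E\|_F^2}\le e^{\theta^2F^2}. \tag{8}$$

*Step 4: conclusion.* Let $\hat\Lambda=\int\hat\ell_Q\,w(dQ)$. This is a probability density with respect to $N(0,\Gamma)$. By (6) and (8),
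$$\ln\mathbb E_x\hat\Lambda^2\le\frac{2048\,\theta^2(\ln(1/\alpha)+k^2)}d.$$
Pinsker's and Jensen's inequalities give
$$\mathbb E_x(1-\hat\Lambda)_+\le\sqrt{\tfrac12\mathbb E_x\hat\Lambda\ln\hat\Lambda}\le\sqrt{\tfrac12\ln\mathbb E_x\hat\Lambda^2}\le32\,\theta\sqrt{\frac{\ln(1/\alpha)+k^2}d}.$$
Finally, $\Lambda=\int a(Q)\hat\ell_Q\,w(dQ)\ge\hat\Lambda-\int(1-a(Q))_+\hat\ell_Q\,w(dQ)$. Since $\mathbb E_x\hat\ell_Q=1$,
$$\mathbb E_x(1-\Lambda)_+\le\mathbb E_x(1-\hat\Lambda)_++\int(1-a(Q))_+\,w(dQ).$$
By (7), the last integral is at most $\frac\theta2\int|\operatorname{tr}\Delta_Q|\,w(dQ)$. ∎
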